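\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fit}{\mathbf{Fit}}
\newcommand{\Ctr}{\mathbf{Center}}

\begin{document}

\title{The Breakpoint of Distributed Learning Under Distributional Shifts: One Half for Two Classes, One Third for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a trusted server learns from workers with identically distributed data, an honest majority is generally expected to suffice against byzantine attacks. We prove that this can fail once the model must also withstand distributional shifts. We construct a three-class problem with a Wasserstein ambiguity set that a single honest worker can learn. Without shifts, it can be learned with any byzantine minority. With shifts and one third of the workers byzantine, every protocol has constant excess risk, however much data each worker holds. We then give an algorithm that learns every shift-learnable classification problem with fewer than one third byzantine workers. The exact condition for $m$ workers with $b$ faults is therefore $m\ge3b+1$, as in byzantine agreement, although the server is trusted and may see all the data. For two classes the condition is $m\ge 2b+1$. For a convex loss it is $m\ge Hb+1$, where $H$ is the Helly number of the sublevel sets. This gives the breakpoint $\frac1K$ for $K$-class cross-entropy and $\frac1{d+1}$ for $d$-dimensional regression. Without shifts, all of these breakpoints equal $\frac12$.
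\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{model} trained across many machines can fail for two different reasons. The test distribution may drift from the training distribution, and some workers may be byzantine, meaning that they send arbitrary messages. Distributionally robust optimization (DRO) addresses the first threat by minimizing the worst-case risk over a Wasserstein ball \cite{Sinha}. Robust aggregation addresses the second \cite{Blanchard,Chen,Yin}.

Zhou, Xu, Wang and Tian \cite{Zhou} asked for one algorithm that handles both threats. They combined Wasserstein DRO with norm-based screening (NBS) and obtained convergence guarantees when the byzantine fraction $\alpha$ is below $\frac13$. They identified $\frac13$ as the \emph{breakpoint} of NBS. Since median-type rules tolerate any $\alpha<\frac12$, one would expect a better algorithm to close the gap. This leads to the question of this paper. If a problem can be learned under shifts from honest data, how many byzantine workers can be tolerated by the best possible protocol?

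We study the question under favorable conditions. The server is trusted, communication and computation are unlimited, and all honest data are iid. The local sample size tends to infinity, so each honest worker could solve the problem alone. Even then, an honest majority is not always enough.

\textbf{Our work.}
We determine the breakpoint, in the worst case over learnable problems, for classification and for every convex loss. Table \ref{tab} lists the results. For three or more classes, no algorithm improves on the value $\frac13$ that \cite{Zhou} found for NBS. The cause is the shift: removing it restores $\frac12$.

\begin{table}[h]
\caption{Exact breakpoints. Shifts move features and keep labels.}
\label{tab}
\renewcommand\arraystretch{1.4}
\centering
\begin{tabular}{|l|c|c|}
\hline
Loss & No shift & With shift\\ \hline
Misclassification, $2$ classes & $1/2$ & $1/2$\\ \hline
Misclassification, $K\ge3$ classes & $1/2$ & $1/3$\\ \hline
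Cross-entropy, $K$ classes & $1/2$ & $1/K$\\ \hline
Squared loss in $\mathbb{R}^d$ & $1/2$ & $1/(d+1)$\\ \hline
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item We prove that three-class learning under shifts can be impossible when $m\le3b$, for every protocol and every sample size (Theorem \ref{th:third}).
\item We give a general conversion from a shift-robust learner to one that is also byzantine-robust. For classification it succeeds whenever $m\ge3b+1$. It requires no smoothness, convexity or uniform convergence (Theorem \ref{th:upper}).
\item We prove matching upper and lower bounds on the breakpoint for convex losses, for two classes, and for learning without shifts (Theorems \ref{th:convex} and \ref{th:half}).
\end{enumerate}

\textbf{Notations.}
We write $P\psi$ for $\E_{x\sim P}\,\psi(x)$, $(t)_+$ for $\max\{t,0\}$, and $\mathrm{TV}$ for total variation distance.

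\section{Related Work}
\subsection{Breakpoints in Distributed Learning}
With iid data and a trusted server, the usual requirement is an honest majority \cite{Chen,Yin}. The closest general result is due to Konstantinov et al. \cite{Konstantinov}, who show that a class with the uniform convergence property can be learned from any majority of honest sources. Jain and Orlitsky \cite{Jain} give near-optimal rates for VC classes. Smaller breakpoints are known when honest data are heterogeneous \cite{Allouah}, or when the system is asynchronous and has no server \cite{Jungle}. Neither feature is present here.

The condition $m\ge3b+1$ is classical for agreement without a trusted party \cite{Pease}. Thresholds governed by Helly numbers arise in multidimensional agreement \cite{Mendes,Nowak}. In those problems honest inputs are arbitrary. Our honest workers sample from one distribution, and a faulty worker has only one listener, so it cannot tell different stories to different parties.

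\subsection{Learning Under Shifts}
Montasser, Hanneke and Srebro \cite{MHS19} showed that a problem can be learnable under test-time perturbations although its robust losses do not converge uniformly. The learner may then have to output a model outside the reference class. Robust learnability was characterized in \cite{MHS22}, and the rates for VC classes were recently sharpened in \cite{Montasser,Hanneke}. These results assume honest training data. The failure of uniform convergence prevents combining them with \cite{Konstantinov}.

Attackers who inspect the honest sample are studied in \cite{Blanc,Lechner,Larsen}. In particular, \cite{Lechner} separates them from oblivious attackers in distribution learning. Those works corrupt individual samples. We know of no earlier lower bound showing that shifts reduce the breakpoint below $\frac12$ for workers with arbitrarily large iid datasets.

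\section{Center-based Aggregation}
\label{sec:center}
Let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be a loss, where $\mathcal A$ is the set of predictions and $\mathcal Y$ the set of labels. Its \emph{sublevel sets} are the sets $\{a:\ell(a,y)\le t\}$. Its \emph{Helly number} $H$ is the least integer such that every family of sublevel sets with empty intersection has at most $H$ members with empty intersection. We assume that $H$ is finite. We call $\ell$ \emph{convex} if $\mathcal A$ is a compact convex subset of a Euclidean space and every $\ell(\cdot,y)$ is continuous and convex.

The losses of Table \ref{tab} have the following Helly numbers.
\begin{itemize}
\item Misclassification has $H=2$, since its nontrivial sublevel sets are singletons.
\item For cross-entropy, we restrict to probability vectors with entries at least some $a_{\min}\in(0,\frac1K)$ and rescale the loss to $[0,1]$. Sublevel sets with the same label are compact and nested, so $H\le K$. The sets $\{a_y\ge\tau\}$, with $\tau$ slightly above $\frac1K$, give $H=K$.
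\item The loss $\|a-y\|_2^2/4$ on the unit ball of $\mathbb R^d$ has $H\le d+1$ by Helly's theorem. Balls of radius slightly below $1$ around the vertices of an inscribed regular simplex give $H=d+1$.
\end{itemize}

We aggregate predictions with the safe-area rule of \cite{Mendes,Nowak}.

\begin{lemma}\label{lem:center}
Let $a_1,\ldots,a_r\in\mathcal A$ with $r>Hb$. There is $a\in\mathcal A$ such that $\ell(a,y)\le\max_{i\in I}\ell(a_i,y)$ for every label $y$ and every index set $I$ with $|I|\ge r-b$.
\end{lemma}
\begin{IEEEproof}
Consider all sublevel sets that contain $a_i$ for at least $r-b$ indices. Any $H$ of them together omit at most $Hb<r$ indices, so they intersect. Hence all of them have a common point $a$.
\end{IEEEproof}

For functions $g_1,\ldots,g_r$ with values in $\mathcal A$, we denote by $\Ctr_b(g_1,\ldots,g_r)$ the function obtained by applying Lemma \ref{lem:center} at each input.

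\section{Problem Statement}
\textbf{Basic setting.}
A sample is a pair $x=(v,y)$ of a feature and a label, taken from a sample space $\mathcal X\subseteq\mathcal V\times\mathcal Y$. We take $\mathcal V$ and $\mathcal X$ countable to avoid questions of measurability. A model is a map $\theta:\mathcal V\to\mathcal A$, with loss $f(\theta;x)=\ell(\theta(v),y)$. There are $m$ workers and one trusted server. Each honest worker has $n$ independent samples from an unknown distribution $P$ on $\mathcal X$. We put $N=mn$.

\textbf{Learning goal.}
Fix a radius $\rho>0$ and a cost $c:\mathcal X\times\mathcal X\to[0,\infty]$ with $c(x,x)=0$. The robust risk is
\begin{equation}
R(\theta;P)=\sup\big\{\E f(\theta;z):\ x\sim P,\ \E\,c(z,x)\le\rho\big\},
\end{equation}
where the supremum is over joint laws of $(x,z)$. The server may output any model. It competes with $R^*(P)=\inf_{\theta\in\Theta}R(\theta;P)$ for a given class $\Theta$. A \emph{problem} consists of $(\mathcal X,\ell,c,\rho,\Theta)$.

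A cost is \emph{label-preserving} if it is infinite between different labels. It is \emph{per-sample} if it takes only the values $0$ and $\infty$, so that each sample moves freely within its own perturbation set. There is \emph{no shift} if $c(z,x)=\infty$ for all $z\ne x$. As in \cite{Sinha,Zhou}, we use the robust surrogate
\begin{equation}
\phi_\lambda(\theta;x)=\sup_{z:\,c(z,x)<\infty}\{f(\theta;z)-\lambda c(z,x)\}\in[0,1].
\end{equation}

\textbf{Learnability.}
We only consider problems that can be learned from honest data, in the following sense. A \emph{target} is a pair $(x,t)\in\mathcal X\times[0,1]$. For a given $\lambda$, a model \emph{meets} the target if $\phi_\lambda(\theta;x)\le t$, and \emph{misses} it otherwise.

\textit{Assumption 1:} There are a sequence $\varepsilon(s)\to0$ and, for each $\lambda\ge0$, a rule $\Fit_\lambda$ from finite lists of targets to models, with the following property. If a distribution is supported on targets met by one member of $\Theta$, then $\Fit_\lambda$ applied to $s$ independent targets misses a further independent target with probability at most $\varepsilon(s)$.

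We call such a problem \emph{learnable}. The rule may be randomized. For classification with a label-preserving per-sample cost, targets with $t=1$ are vacuous and all other targets ask for robust correctness. Assumption 1 is then exactly realizable robust PAC learnability \cite{MHS19,MHS22}, which is necessary even without attackers.

\textbf{Byzantine attack.}
An unknown set $\mathcal B$ of at most $b=\alpha m$ workers is fixed before the protocol starts. The other workers form the honest set $\mathcal M$. Following \cite{Chen,Zhou}, the byzantine workers have full information. They know $P$, the honest data and the history of the protocol, and may send anything. A missing or malformed message is replaced by a default value.

The \emph{excess risk} of a protocol with output $\hat\theta$ is the supremum of $\E R(\hat\theta;P)-R^*(P)$ over $P$, $\mathcal B$ and all attacks. A problem \emph{tolerates} $(m,b)$ if, for every $\xi>0$, some sample size $n$ and some protocol give excess risk at most $\xi$. The \emph{breakpoint} of a family of problems is $\alpha^*$ if all its members tolerate $(m,b)$ exactly when $b/m<\alpha^*$.

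\section{Proposed Algorithm}
A byzantine worker can fit its model to the honest validation samples. Without uniform convergence, a good validation score then says nothing about that model. Our algorithm therefore validates several models together, in three steps. Let $\Gamma=\{0,\frac1n,\ldots,1\}$ and fix an integer $1\le s\le n/2$.

\textbf{Candidate lists.}
For each $\lambda$ with $\lambda\rho\in\Gamma$, the first $s$ samples of worker $i$ define the list
\[
\mathcal L_i(\lambda)=\big\{\Fit_\lambda\big((x_{i1},t_1),\ldots,(x_{is},t_s)\big):t\in\Gamma^s\big\}.
\]
Trying all levels $t$ follows the agnostic-to-realizable reduction of \cite{HKLM}. Let $\hat P_i$ be the empirical distribution of the worker's other $n-s$ samples.

\textbf{Joint validation.}
A \emph{committee} consists of a value $\lambda$, a set $\mathcal G$ of $m-b$ workers, and a model $g_i\in\mathcal L_i(\lambda)$ for each $i\in\mathcal G$. Its envelope and score are
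\begin{equation}\label{eq:score}
\psi(x)=\max_{i\in\mathcal G}\phi_\lambda(g_i;x),\qquad \lambda\rho+\max_{i\in\mathcal G}\hat P_i\psi .
\end{equation}
The envelope need not generalize. However, it dominates the envelope of the honest members, and that one does.

\textbf{Robust aggregation.}
The server returns the center of the best committee. By Lemma \ref{lem:center}, the surrogate of the center lies below the honest envelope.

\begin{algorithm}
\caption{Committee Validation}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE fault bound $b$ with $m>(H+1)b$, fitting size $s$
\ENSURE model $\hat\theta$ and dual value $\hat\lambda$
\STATE \textbf{Worker $i$}: send the local samples to the server
\STATE \textbf{Server}: form all lists $\mathcal L_i(\lambda)$ and distributions $\hat P_i$
\STATE find a committee $(\hat\lambda,\mathcal G,(g_i)_{i\in\mathcal G})$ of least score (\ref{eq:score})
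\STATE return $\hat\theta=\Ctr_b\big((g_i)_{i\in\mathcal G}\big)$ and $\hat\lambda$
\end{algorithmic}
\end{algorithm}

\section{Breakpoint Analysis}
\subsection{Preliminaries}
The upper bounds use Wasserstein duality \cite{Sinha,Blanchet}. Appendix \ref{app:dual} contains a proof for our setting.

\begin{lemma}\label{lem:dual}
For every model $\theta$ and every $\lambda\ge0$, we have $R(\theta;P)\le\lambda\rho+P\phi_\lambda(\theta;\cdot)$. Equality holds for some $\lambda\in[0,1/\rho]$.
\end{lemma}

The lower bounds use a combinatorial structure. A \emph{conflict system of order} $q\ge2$ is a set of colored points with two relations:
\begin{itemize}
\item some pairs of distinct points are \emph{friends};
\item some sets of $q$ points with distinct colors are \emph{conflicts}.
\end{itemize}
Let $\mathcal N(u)$ consist of $u$ and its friends. We require that \emph{no set $\mathcal N(u)$ contains a conflict}.

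The next lemma encodes such a system so that each subset reveals nothing about how it is attached to the rest. It is a probabilistic form of the extension theorem of Hodkinson and Otto \cite{HO}, which strengthens \cite{Hrushovski}. The proof in Appendix \ref{app:hide} uses their valuation argument and the parity encoding of \cite{HKN}.

\begin{lemma}\label{lem:hide}
For every finite conflict system $V$, there are a finite conflict system $U$ of the same order and a random injection $\iota:V\to U$ with the following properties.
\begin{enumerate}
\item The map $\iota$ preserves colors, friendships and conflicts.
\item Let $W\subseteq V$, and let $\sigma$ be a permutation of $W$ that preserves the colors, friendships and conflicts inside $W$. Then $(\iota(\sigma u))_{u\in W}$ and $(\iota(u))_{u\in W}$ have the same law.
\end{enumerate}
\end{lemma}

\subsection{Main Theorems}
\subsubsection{Arbitrary Losses}
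We begin with the guarantee for Algorithm \ref{alg}, proved in Appendix \ref{app:upper}.

\begin{theorem}\label{th:upper}
Suppose that Assumption 1 holds and $m>(H+1)b$. The excess risk of Algorithm \ref{alg} is at most
\begin{equation}\label{eq:upper}
m\,\varepsilon(s)+4\sqrt{\frac{ms\ln(n+1)}{n}}+\frac3n .
\end{equation}
In particular, every learnable classification problem tolerates $(m,b)$ whenever $m\ge3b+1$.
\end{theorem}

\subsubsection{Three or More Classes}
Our central result shows that this condition is necessary. Its proof is in Appendices \ref{app:reduce} and \ref{app:third}.

\begin{theorem}\label{th:third}
There are a countable metric space $(\mathcal V,\mathrm{dist})$, a sample space $\mathcal X\subseteq\mathcal V\times\{1,2,3\}$ and a class $\Theta$ of classifiers with the following properties. Take $\rho=1$ and one of three label-preserving costs:
\begin{enumerate}
\item[(a)] the quadratic cost $\mathrm{dist}(v,v')^2$;
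\item[(b)] the per-sample cost that allows $\mathrm{dist}(v,v')\le1$;
\item[(c)] no shift.
\end{enumerate}
In each case Assumption 1 holds with $\varepsilon(s)=1/s$. In case (c), the problem tolerates $(m,b)$ whenever $m\ge2b+1$. If $m\le3b$, then for every $n$, every protocol has excess risk at least $\frac1{24}$ in case (a) and at least $\frac16$ in case (b).

In case (b), one may also take $\mathcal X=\mathcal V\times\{1,2,3\}$ and let $\mathcal V$ be a subset of a Hilbert space.
\end{theorem}

The proof is unchanged if further labels are available, so the theorem covers every $K\ge3$.

\subsubsection{Convex Losses}
For convex losses, the threshold is determined by the Helly number. The proof is in Appendix \ref{app:convex}.

\begin{theorem}\label{th:convex}
Let $\ell$ be convex with Helly number $H\ge2$. If $m\ge Hb+1$, every learnable problem with loss $\ell$ tolerates $(m,b)$. Conversely, there are a constant $\gamma>0$ and a problem with loss $\ell$, a label-preserving per-sample cost and $\varepsilon(s)=1/s$, on which every protocol has excess risk at least $\gamma$ for all $n$ and all $m\le Hb$.
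\end{theorem}

\subsubsection{Two Classes or No Shift}
In the remaining entries of Table \ref{tab}, an honest majority suffices. Call $\ell$ \emph{totally bounded} if, for each $\xi>0$, there is a finite set $\mathcal A_0\subseteq\mathcal A$ such that every $a$ has some $a'\in\mathcal A_0$ with $\sup_y|\ell(a,y)-\ell(a',y)|\le\xi$. All losses in Table \ref{tab} have this property. The next theorem is proved in Appendix \ref{app:half}.

\begin{theorem}\label{th:half}
A learnable problem tolerates every $(m,b)$ with $m\ge2b+1$ in each of two cases:
\begin{enumerate}
\item[(a)] binary classification with a label-preserving cost;
\item[(b)] a totally bounded loss with no shift.
\end{enumerate}
\end{theorem}

\noindent\textbf{Observations.}
For the losses in Table \ref{tab}, the condition $m\ge2b+1$ is necessary for the usual reason. With a single feature, two groups of at most $b$ workers can report different constant labels, and either group could be the honest one. This completes the table. In all our lower bounds, the byzantine workers only replace their datasets and then follow the protocol. Extra rounds, signatures and checks of their computations therefore do not help.

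\subsection{The Origin of the Breakpoint $\frac13$}
We describe the idea behind Theorem \ref{th:third}. The hard distribution has two halves of equal mass. A reference classifier protects one half against shifts, and either choice is equally good. Each worker can split its data into the two halves. Any two honest workers can also match their halves with each other. However, the halves have no names on which workers could agree in advance.

With three honest workers, the matchings join the six half-samples into two triangles. A byzantine worker instead forges data whose matchings close up into one hexagon. The server sees that someone has cheated, but each pair of workers still looks honest. It must therefore serve three possible distributions, with six halves in total. These halves fall into two triples, and within a triple, fresh samples with different labels can be shifted to a common feature. A classifier can thus protect only a third of the mass on average, while the reference classifier protects a half.

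The hexagon is the double cover of a triangle that Fischer, Lynch and Merritt \cite{FLM} used for byzantine agreement. Here it must be built from iid data, which is the purpose of Lemma \ref{lem:hide}. The role of the third label is also visible: with two labels, a constant classifier already protects half the mass.

\subsection{Discussion}
\textbf{The effect of many workers.}
The bound (\ref{eq:upper}) grows with $m$, but this is avoidable when $\alpha\le\frac1{H+1}-\zeta$ for some $\zeta>0$. The server can run Algorithm \ref{alg} on $m_0$ randomly chosen workers, with the largest fault bound allowed for $m_0$. By Hoeffding's inequality, that bound is exceeded with probability at most $e^{-2\zeta^2m_0}$. The required local sample size is then independent of $m$.

\textbf{Two ways to recover $\frac12$.}
Suppose that all honest validation scores are within $\eta$ of their population values, uniformly over a set of candidates. If $m>2b$, the median score has the same accuracy, so its minimizer is within $2\eta$ of the best candidate. This applies to all of $\Theta$ when the surrogates converge uniformly. It also applies to $m$ locally trained models, provided that they are submitted before the attackers see the validation samples. Thus keeping validation data confidential raises the breakpoint for $K$-class cross-entropy from $\frac1K$ to $\frac12$.

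\textbf{The scope of the results.}
Our breakpoints are worst-case values over learnable problems and concern the population risk. They do not contradict the optimization guarantees for smooth parametric models in \cite{Zhou}. The hard distributions depend on $n$, and we make no claim of computational efficiency for the algorithms or the attacks. The class in Theorem \ref{th:third} has infinite Natarajan dimension. We leave open whether finite dimension alone restores $\frac12$, and whether $\frac1{H+1}$ is attained by some nonconvex loss when $H\ge3$.

\section{Conclusion}
Distributional shifts change the number of byzantine workers that a learning system can tolerate. For three or more classes the exact breakpoint is $\frac13$, and for a convex loss it is the reciprocal of the Helly number. These limits hold for every protocol, even with a trusted server and arbitrarily large iid datasets. A problem that can be solved against each threat separately may therefore be unsolvable against both.

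\appendices

\section{Proof of Lemma \ref{lem:dual}}
\label{app:dual}
The inequality follows by taking expectations in $f(\theta;z)\le\phi_\lambda(\theta;x)+\lambda c(z,x)$.

Let $h(r)$ be the robust risk at radius $r\ge0$. It is nondecreasing and takes values in $[0,1]$. It is concave, because couplings can be mixed. Hence it has a supergradient $\lambda\ge0$ at $\rho$, that is, $h(r)-\lambda r\le h(\rho)-\lambda\rho$ for all $r\ge0$. Taking $r=0$ gives $\lambda\rho\le1$.

Fix $\xi>0$. On a finite set of $P$-mass at least $1-\xi$, let $z(x)$ attain $\phi_\lambda(\theta;x)$ up to $\xi$. Elsewhere put $z(x)=x$. Then $r=\E\,c(z(x),x)$ is finite, and
\[
P\phi_\lambda(\theta;\cdot)-2\xi\le h(r)-\lambda r\le h(\rho)-\lambda\rho .
\]
Letting $\xi\to0$ gives equality.

\section{Proof of Lemma \ref{lem:hide}}
\label{app:hide}
\textbf{Step 1: parity codes.}
Give the points of $V$ distinct \emph{names} in $\{1,\ldots,|V|\}$, uniformly at random. For each pair of names, give one \emph{friendship bit} to each of its two holders. Choose these bits uniformly, subject to their sum being odd exactly when the holders are friends. Likewise, for each $q$-set of names, give each holder a \emph{conflict bit}, subject to the sum being odd exactly when the holders form a conflict. These choices are independent given the names.

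The \emph{code} of a point consists of its color, its name and its bits. The bits are indexed by the sets of names to which they belong. Let $U_1$ be the finite set of all strings of this format.

Two codes are friends if their names differ and their friendship bits for that pair of names have odd sum. A set of $q$ codes is a conflict if its names are distinct, its colors are distinct, and the corresponding conflict bits have odd sum. Points of $V$ are friends, or form a conflict, if and only if their codes do.

\textbf{Step 2: removing forbidden sets.}
The structure $U_1$ need not be a conflict system. Call $D\subseteq U_1$ \emph{forbidden} if $D=e\cup\{w\}$ for a conflict $e\subseteq\mathcal N(w)$. Since $V$ is a conflict system, at most $|D|-1$ points of $V$ have their codes in a forbidden set $D$. Give those points distinct \emph{$D$-values} in $\{1,\ldots,|D|-1\}$, uniformly at random and independently for each $D$. Let $\iota(u)$ be the code of $u$ together with all its values.

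Let $U$ consist of all codes equipped with a value in $\{1,\ldots,|D|-1\}$ for each forbidden set $D$ containing the code. Two elements of $U$ are \emph{compatible} if their $D$-values differ for every forbidden $D$ containing both codes. A subset of $U$ is a pair of friends, or a conflict, if its elements are pairwise compatible and their codes are distinct and have that relation in $U_1$. The points of $\iota(V)$ are pairwise compatible, which proves property 1.

Suppose that $e\subseteq\mathcal N(w)$ for a conflict $e$ of $U$. The elements of $e\cup\{w\}$ then have distinct codes and are pairwise compatible. Their codes form a forbidden set $D$. They therefore carry $|D|$ different values from a set of size $|D|-1$, which is impossible. So $U$ is a conflict system.

\textbf{Step 3: invariance.}
The restriction of $\iota$ to $W$ can be generated as follows. The names form a uniform injection. For a set of names held entirely within $W$, the bits are uniform with the prescribed parity. For any other set of names, the bits held within $W$ are independent and uniform, since at least one bit of the parity constraint is omitted. Finally, for each forbidden $D$, the points of $W$ with codes in $D$ receive uniformly random distinct values. This description uses only the colors, friendships and conflicts inside $W$, which proves property 2.

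\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}
We use a standard consequence of Hoeffding's lemma. If each of $Z_1,\ldots,Z_r$ is an average of $J$ independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:max}
\E\max_{k\le r}|Z_k-\E Z_k|\le\sqrt{\ln(2r)/(2J)} .
\end{equation}

\textbf{Honest envelopes generalize.}
An \emph{honest envelope} is a function $\max_{i\in I}\phi_\lambda(g_i;\cdot)$ with $\emptyset\ne I\subseteq\mathcal M$, $\lambda\rho\in\Gamma$ and $g_i\in\mathcal L_i(\lambda)$. There are at most $(n+1)((n+1)^s+1)^m$ of them. They are independent of the honest validation samples.

Let $\eta$ be the largest value of $|\hat P_i\psi-P\psi|$ over honest envelopes $\psi$ and workers $i\in\mathcal M$. The number $r$ of such pairs satisfies $\ln(2r)\le4ms\ln(n+1)$. Since $n-s\ge n/2$, inequality (\ref{eq:max}) gives
\[
\E\eta\le2\sqrt{ms\ln(n+1)/n}.
\]

\textbf{A good committee exists.}
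Choose $\theta^\circ\in\Theta$ with $R(\theta^\circ;P)\le R^*(P)+\frac1n$. Take its optimal $\lambda$ from Lemma \ref{lem:dual}, and round $\lambda\rho$ up to $\Gamma$ to obtain $\lambda^\circ$. Let $t^\circ(x)$ be $\phi_{\lambda^\circ}(\theta^\circ;x)$ rounded up to $\Gamma$. Since $\phi_\lambda$ is nonincreasing in $\lambda$,
\[
\lambda^\circ\rho+Pt^\circ\le R^*(P)+3/n .
\]
Take $m-b$ honest workers. From each of their lists, take the model fitted to the targets $(x_{ij},t^\circ(x_{ij}))$. These targets are iid and are met by $\theta^\circ$. By Assumption 1 and a union bound, the envelope $\psi^\circ$ of this committee satisfies $\E P\psi^\circ\le Pt^\circ+m\varepsilon(s)$. Its score is at most $\lambda^\circ\rho+P\psi^\circ+\eta$.

\textbf{The selected committee is good.}
Let $\psi$ be the envelope of the selected committee, and let $\psi'\le\psi$ be the envelope of its honest members. We have $|\mathcal G|=m-b>Hb$, and at least $|\mathcal G|-b\ge1$ members are honest. Lemma \ref{lem:center} gives
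\[
f(\hat\theta;z)\le\max_{i\in\mathcal G\cap\mathcal M}f(g_i;z)\quad\text{for all }z,
\]
so $\phi_{\hat\lambda}(\hat\theta;\cdot)\le\psi'$. For any $i\in\mathcal G\cap\mathcal M$,
\begin{align*}
\hat\lambda\rho+P\phi_{\hat\lambda}(\hat\theta;\cdot)
&\le\hat\lambda\rho+\hat P_i\psi'+\eta\\
&\le\hat\lambda\rho+\hat P_i\psi+\eta\\
&\le\lambda^\circ\rho+P\psi^\circ+2\eta .
\end{align*}
The last step uses the minimality of the score. Taking expectations and applying Lemma \ref{lem:dual} proves (\ref{eq:upper}). With $s=\lfloor\sqrt n\rfloor$, the bound tends to zero as $n\to\infty$.

\textbf{Comment.}
We call Algorithm \ref{alg} with $m=1$, $b=0$ and $k$ samples the \emph{local learner}. The proof gives a sequence $\bar\varepsilon(k)\to0$ such that its output $(g,\lambda)$ satisfies
\begin{equation}\label{eq:local}
\E\big[\lambda\rho+P\phi_\lambda(g;\cdot)\big]\le R^*(P)+\bar\varepsilon(k).
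\end{equation}
If $\lambda$ is fixed in advance, the same argument shows that its output $g^\lambda$ satisfies
\begin{equation}\label{eq:frozen}
\E P\phi_\lambda(g^\lambda;\cdot)\le\inf_{\theta\in\Theta}P\phi_\lambda(\theta;\cdot)+\bar\varepsilon(k).
\end{equation}

\section{From Conflict Systems to Lower Bounds}
\label{app:reduce}
Both lower bounds follow the same plan. For each integer $M\ge1$, we define a finite conflict system $V_M$ and encode it in $U_M$ by Lemma \ref{lem:hide}. The disjoint union $U$ of all the $U_M$ is a countable conflict system in which every $\mathcal N(u)$ is finite. Distinct colors are assigned distinct labels, and $y_u$ denotes the label of the point $u$.

The features are the points $u\in U$ and one \emph{junction} $v_e$ for each conflict $e$. A junction is at distance $1$ from the members of its conflict. All other distinct features are at distance $2$. This defines a metric. The samples are
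\[
(u,y_u)\ \text{ for }u\in U,\qquad (v_e,y_u)\ \text{ for }u\in e .
\]
In both cases we call $u$ the \emph{owner} of the sample. The owner is unique, because the colors in a conflict are distinct.

We will define a model $\theta_I$ for each finite set $I\subseteq U$ that contains no conflict, in such a way that the following holds.
\begin{itemize}
\item[($\star$)] For all $\lambda$ and $x$, the value $\phi_\lambda(\theta_I;x)$ depends on $I$ only through whether $I$ contains the owner of $x$, and it is no larger when $I$ does.
\end{itemize}
The class $\Theta$ consists of the $\theta_I$ for which $I$ is a \emph{clique}, meaning a set of pairwise friends. A clique contains no conflict, since it lies in $\mathcal N(u)$ for each of its members $u$.

\begin{lemma}\label{lem:learn}
Property $(\star)$ implies Assumption 1 with $\varepsilon(s)=1/s$.
\end{lemma}
\begin{IEEEproof}
If $\theta_\emptyset$ meets all the input targets, return $\theta_\emptyset$. Otherwise, let $u$ own the first target that it misses, and return $\theta_{\mathcal N(u)}$. This model is defined because $\mathcal N(u)$ contains no conflict.

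Suppose that $\theta_I\in\Theta$ meets all targets in the support of the distribution. In the second case, $(\star)$ forces $u\in I$, and hence $I\subseteq\mathcal N(u)$. By $(\star)$ again, the output meets every target that $\theta_I$ meets. So if $\theta_\emptyset$ misses a random target with probability $p$, the rule fails with probability at most $p(1-p)^s\le1/s$.
\end{IEEEproof}

Now fix $M$ and write $V=V_M$. For $j=1,\ldots,r$, where $r\ge2$, let $W_j\subseteq V$ be a set partitioned into \emph{cells}. Let $\mu_j$ be a distribution on $W_j$ that is uniform within each cell. Let $P_j$ be the law of $(\iota(u),y_{\iota(u)})$ for $u\sim\mu_j$. It depends on the random map $\iota$.

\begin{lemma}\label{lem:attack}
Suppose that the following conditions hold.
\begin{enumerate}
\item Every permutation of $W_j$ that maps each cell to itself preserves the colors, friendships and conflicts inside $W_j$.
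\item There are distributions $\nu_1,\ldots,\nu_r$ on $V$ such that, for $i\ne j$, $\nu_i$ gives each cell of $W_j$ the same mass as $\mu_j$. Conditionally on such a cell, $\nu_i$ is uniform on $M$ points.
\item For every value of $\iota$ and every model $\theta$, we have $\frac1r\sum_jR(\theta;P_j)\ge a$ and $\max_jR^*(P_j)\le a^*$.
\end{enumerate}
If $m\le rb$, every protocol has excess risk at least $a-a^*-N^2/M$.
\end{lemma}
\begin{IEEEproof}
Split the workers into $r$ groups of size at most $b$. Consider the following \emph{ideal experiment}. Draw $\iota$. For every sample position in group $i$, independently draw $u\sim\nu_i$ and fill the position with $(\iota(u),y_{\iota(u)})$. Run the protocol on these data, with all workers following it. By condition 3, there is an index $j$ with $\E R(\hat\theta;P_j)\ge a$.

We claim that the samples outside group $j$ are nearly iid from $P_j$. Let $u_1,\ldots,u_h\in W_j$ be their underlying points, where $h\le N$. Let $\sigma$ be an independent uniform permutation of $W_j$ that maps each cell to itself. Replacing $\iota$ by $\iota\circ\sigma$ on $W_j$ leaves $P_j$ unchanged. By Lemma \ref{lem:hide} and condition 1, the tuples
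\[
\big(P_j,\iota(u_1),\ldots,\iota(u_h)\big),\quad\big(P_j,\iota(\sigma u_1),\ldots,\iota(\sigma u_h)\big)
\]
have the same law.

The sequence $(\sigma u_1,\ldots,\sigma u_h)$ is independent of $\iota$. Compare it with an iid sequence from $\mu_j$. By condition 2, their sequences of cells have the same law. Given the cells, each sequence has a repeated point with probability at most $N^2/M$. Given also that there is no repetition, each is uniform over the sequences of distinct points in those cells. Their total variation distance is therefore at most $N^2/M$. This proves the claim, jointly with $P_j$.

Now consider the \emph{real experiment}. Draw $P_j$ as above, make group $j$ byzantine, and give the other workers iid samples from $P_j$. The attackers observe $P_j$ and those samples. They draw their own data from the corresponding conditional law in the ideal experiment, or arbitrarily if that law is undefined. They then follow the protocol.

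The joint law of $P_j$ and all the data is within $N^2/M$ of its ideal law. Hence $\E R(\hat\theta;P_j)\ge a-N^2/M$ in the real experiment. Some fixed value of $P_j$ attains at least this average, and it satisfies $R^*(P_j)\le a^*$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:third}}
\label{app:third}
\textbf{The hexagon.}
We use three colors, identified with the three labels, and take indices modulo $6$. The system $V_M$ is the disjoint union of sets $C_0,\ldots,C_5$ and $F_0,\ldots,F_5$. Each $C_k$ has $M$ points of each color, and each $F_k$ has $M^2$ points of each color. Define the \emph{sides}
\[
S_k=C_k\cup F_k\cup C_{k+1}.
\]
Two points are friends if they lie in a common side. The conflicts are the pairs of differently colored points $u\in F_k$ and $u'\in F_{k+2}$.

For $u\in F_k$, the set $\mathcal N(u)$ meets no $F$-set except $F_k$. For $u\in C_k$, it meets only $F_{k-1}$ and $F_k$. Hence $V_M$ is a conflict system of order $2$. We apply the construction of Appendix \ref{app:reduce}.

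\textbf{The classifiers.}
Put $\theta_I(u)=y_u$ at every point $u\in U$. At the junction of a conflict $\{u,u'\}$, let $\theta_I$ predict $y_u$ if $u\in I$, predict $y_{u'}$ if $u'\in I$, and predict the third label otherwise. Thus $\theta_I$ misclassifies exactly the junction samples whose owners are outside $I$.

Let $\delta_I(x)$ be the distance from $x$ to the nearest misclassified sample with the same label. Such a sample exists, since $I$ is finite. If the owner of $x$ is in $I$, or belongs to no conflict, then $\delta_I(x)=2$. Otherwise, $\delta_I(x)$ is $1$ at a point and $0$ at a junction. In cases (a), (b) and (c), the surrogate equals
\[
(1-\lambda\delta_I^2)_+,\qquad\mathbf 1\{\delta_I\le1\},\qquad\mathbf 1\{\delta_I=0\},
\]
respectively. So $(\star)$ holds, and Lemma \ref{lem:learn} gives Assumption 1. The tolerance claim in case (c) follows from Theorem \ref{th:half}(b).

\textbf{The three distributions.}
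For $j=1,2,3$, let $W_j=S_{j+1}\cup S_{j+4}$, and let $\mu_j$ be uniform on $W_j$. Partition $W_j$ into six cells by side and color. These two sides are disjoint cliques, no friendship joins them, and $W_j$ contains no conflict. Thus condition 1 of Lemma \ref{lem:attack} holds.

Let $\nu_i$ be uniform on $C_i\cup C_{i+3}$. For $i\ne j$, one of $C_i,C_{i+3}$ lies in each side of $W_j$. Hence $\nu_i$ gives each cell mass $\frac16$ and is uniform on $M$ of its points. This is condition 2.

\textbf{The risk of an arbitrary classifier.}
Fix $\iota$ and identify $V_M$ with its image. Call a point $u$ \emph{safe} for a classifier $\theta$ if $\theta$ predicts $y_u$ at $u$ and at all adjacent junctions. An unsafe point can be moved to a misclassified sample at distance at most $1$. In both (a) and (b), it follows that
\[
R(\theta;P_j)\ge\mu_j\{u:u\text{ is unsafe}\}.
\]
Two points in conflict cannot both be safe, because their junction receives only one label.

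For $k\in\{0,1\}$, assign the three colors to $F_k,F_{k+2},F_{k+4}$ by a uniform bijection. Choose a uniform point of the assigned color in each set. These three points are pairwise in conflict, so at most one is safe. Each is uniform in its own set. Therefore at most one third of $F_0\cup\cdots\cup F_5$ is safe.

Each $F_k$ lies in exactly one $W_j$ and makes up a fraction $\frac M{M+2}$ of its side. We conclude that
\[
\frac13\sum_{j=1}^3R(\theta;P_j)\ge\frac23\cdot\frac M{M+2}.
\]

\textbf{The risk of a reference classifier.}
Take the clique $I=S_{j+1}$. Under $P_j$, half the mass has $\delta_I=2$, and the rest has $\delta_I\ge1$. In case (b), this gives $R^*(P_j)\le\frac12$. In case (a), Lemma \ref{lem:dual} with $\lambda=\frac14$ gives
\[
R^*(P_j)\le\frac14+\frac12\cdot\frac34=\frac58 .
\]
Apply Lemma \ref{lem:attack} with $r=3$ and let $M\to\infty$. The excess risk is at least $\frac23-\frac58=\frac1{24}$ in case (a), and at least $\frac23-\frac12=\frac16$ in case (b).

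\textbf{The last assertion.}
In case (b), allow all pairs of a feature and a label as samples. A point with a wrong label has surrogate $1$ under every $\theta_I$. So does every junction sample, since it can now move to either endpoint, and the endpoints receive different predictions. The surrogates of the samples $(u,y_u)$ are unchanged. Hence $(\star)$ still holds, with arbitrary owners for the new samples, and the lower bound is unchanged.

Finally, case (b) depends only on the graph of feature pairs at distance at most $1$. Its components are finite. For a component with $p\ge2$ vertices and adjacency matrix $A$, the identity matrix plus $A/p$ is positive definite. Vectors with this Gram matrix have squared distance $2-2/p$ on edges and $2$ on other pairs. Rescale them so that edges have length $1$, and place the components far apart in a Hilbert space. This gives the same perturbation sets.

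\section{Proof of Theorem \ref{th:convex}}
\label{app:convex}
\textbf{Sufficiency.}
Each worker splits its data into $J=\lfloor n/k\rfloor$ batches of size $k$. It runs the local learner on each batch and obtains pairs $(g_{ij},\lambda_{ij})$. It sends the average model $g_i=\frac1J\sum_jg_{ij}$. The server outputs $\hat\theta=\Ctr_b(g_1,\ldots,g_m)$, which exists because $m>Hb$.

For $i\in\mathcal M$, put
\[
\lambda_i=\frac1J\sum_j\lambda_{ij},\qquad\psi_i=\frac1J\sum_j\phi_{\lambda_{ij}}(g_{ij};\cdot).
\]
By convexity, $f(g_i;z)\le\psi_i(x)+\lambda_ic(z,x)$ whenever the cost is finite. Lemma \ref{lem:center} then gives
\[
R(\hat\theta;P)\le\max_{i\in\mathcal M}\lambda_i\rho+P\max_{i\in\mathcal M}\psi_i .
\]
The quantities $\lambda_i\rho$ and, for fixed $x$, $\psi_i(x)$ are averages of $J$ independent $[0,1]$-valued variables. Their means do not depend on $i$. By (\ref{eq:max}) and (\ref{eq:local}), the excess risk is at most $\bar\varepsilon(k)+\sqrt{2\ln(2m)/J}$. This tends to zero for $k=\lfloor\sqrt n\rfloor$.

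\textbf{Necessity.}
By the definition of $H$, there are sublevel sets $A_k=\{a:\ell(a,y_k)\le t_k\}$, $k=1,\ldots,H$, with empty intersection, such that every proper subfamily intersects. The labels $y_k$ are distinct, since sets with the same label are nested. Each $A_k$ is nonempty and differs from $\mathcal A$. By continuity, $\ell(\cdot,y_k)$ therefore takes the value $t_k$.

By compactness, $\gamma=\min_a\max_k(\ell(a,y_k)-t_k)$ is positive. The minimax theorem gives a probability vector $w$ such that
\begin{equation}\label{eq:gap}
\sum_kw_k\ell(a,y_k)\ge\bar t+\gamma\ \text{ for all }a,\qquad\bar t=\sum_kw_kt_k .
\end{equation}

We use $H$ colors, where color $k$ has label $y_k$. Let $V_M$ be the disjoint union of $C_1,\ldots,C_H$ and $F_1,\ldots,F_H$. Each $C_i$ has $M$ points of each color, and each $F_j$ has $M^2$. Put
\[
W_j=F_j\cup\bigcup_{i\ne j}C_i .
\]
Two points are friends if they lie in a common $W_j$. A conflict consists of one point from each $F_j$, all of different colors. For $u\in C_i$, the set $\mathcal N(u)$ misses $F_i$. For $u\in F_j$, it misses every other $F$-set. Hence $V_M$ is a conflict system of order $H$.

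Apply the construction of Appendix \ref{app:reduce}, with the label-preserving per-sample cost of radius $1$. At a point $u$ of color $k$, let $\theta_I$ make a prediction with $\ell(\cdot,y_k)=t_k$ if $u\in I$, and one that maximizes $\ell(\cdot,y_k)$ otherwise. At a junction $v_e$, let it predict a point that lies in $A_k$ for every color $k$ occurring in $e\cap I$. Such a point exists because $e\not\subseteq I$.

Every sample can move to its owner, and can move only to samples with that owner. If the owner has color $k$, the surrogate is therefore $t_k$ when the owner is in $I$, and $\max_a\ell(a,y_k)$ otherwise. So $(\star)$ holds, and Lemma \ref{lem:learn} applies.

Let the cells of $W_j$ be its color classes. Let $\mu_j$ and $\nu_i$ choose color $k$ with probability $w_k$, and then a uniform point of that color in $W_j$ and $C_i$, respectively. Each $W_j$ is a clique without conflicts. Conditions 1 and 2 of Lemma \ref{lem:attack} follow, and the choice $I=\iota(W_j)$ gives $R^*(P_j)\le\bar t$.

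Fix $\iota$ and any model $\theta$. Draw a uniform conflict of $V_M$, and apply (\ref{eq:gap}) to the prediction of $\theta$ at the corresponding junction. The member of color $k$ can move to this junction. It is uniform among the points of color $k$ in $\bigcup_jF_j$. Averaging gives
\[
\frac1H\sum_jR(\theta;P_j)\ge\frac M{M+H-1}(\bar t+\gamma).
\]
Lemma \ref{lem:attack} with $r=H$ and $M\to\infty$ completes the proof.

\section{Proof of Theorem \ref{th:half}}
\label{app:half}
Both parts average many local models so that honest workers nearly agree. This device is also used for replicable prediction \cite{HIY}. The thresholding step in part (a) uses the coarea property of the adversarial risk \cite{Bungert}.

\textbf{Part (a).}
Let the labels be $0$ and $1$. Each worker forms $J=\lfloor n/(k+1)\rfloor$ batches, each with $k$ training samples and one test sample $x'_{ij}$. For each $\lambda$ with $\lambda\rho\in\Gamma$, it trains models $g_{ij}^\lambda$ as in (\ref{eq:frozen}) and sends
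\[
p_i^\lambda=\frac1J\sum_jg_{ij}^\lambda,\qquad\Phi_i(\lambda)=\lambda\rho+\frac1J\sum_j\phi_\lambda(g_{ij}^\lambda;x'_{ij}).
\]
The server chooses $\hat\lambda$ to minimize the median of the $\Phi_i(\lambda)$. It then draws $\tau$ uniformly from $[0,1]$ and outputs
\[
\hat\theta(v)=\mathbf 1\big\{\operatorname{median}_i\,p_i^{\hat\lambda}(v)>\tau\big\}.
\]
Since $m>2b$, each median lies between the smallest and largest honest values.

Let $\Phi(\lambda)$ be the common mean of the honest $\Phi_i(\lambda)$, and put $\Delta=\sqrt{\ln(2m(n+1))/(2J)}$. Inequalities (\ref{eq:max}) and (\ref{eq:frozen}), together with Lemma \ref{lem:dual}, give
\begin{equation}\label{eq:pick}
\E\,\Phi(\hat\lambda)\le R^*(P)+\bar\varepsilon(k)+1/n+2\Delta .
\end{equation}
For $t\in[0,1]$ and $i\in\mathcal M$, let $e_i^\lambda(x,t)$ be the fraction of batches $j$ with $\phi_\lambda(g_{ij}^\lambda;x)>t$. Let $e^\lambda(x,t)$ be its mean. Then
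\[
\Phi(\lambda)=\lambda\rho+P\int_0^1e^\lambda(\cdot,t)\,dt .
\]

Suppose that $\phi_{\hat\lambda}(\hat\theta;x)>t$, where $x$ has label $y$. Then $\hat\theta$ errs at some $z=(v',y)$ with $1-\hat\lambda c(z,x)>t$. Every model that errs at $z$ also has surrogate greater than $t$ at $x$.

If $y=0$, some honest worker has $p_i^{\hat\lambda}(v')>\tau$, and so $e_i^{\hat\lambda}(x,t)>\tau$. If $y=1$, some honest worker has $p_i^{\hat\lambda}(v')\le\tau$, and so $e_i^{\hat\lambda}(x,t)\ge1-\tau$. In either case,
\[
\Pr_\tau\big\{\phi_{\hat\lambda}(\hat\theta;x)>t\big\}\le\max_{i\in\mathcal M}e_i^{\hat\lambda}(x,t).
\]
For fixed $(x,t)$, inequality (\ref{eq:max}) bounds the expectation of $\max_{i\in\mathcal M,\lambda}|e_i^\lambda-e^\lambda|$ by $\Delta$. Integrating over $t$ and $x$, and using Lemma \ref{lem:dual} and (\ref{eq:pick}), bounds the excess risk by $\bar\varepsilon(k)+1/n+3\Delta$. This tends to zero for $k=\lfloor\sqrt n\rfloor$.

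\textbf{Part (b).}
Fix $\xi>0$ and a corresponding finite set $\mathcal A_0$. Each worker runs the local learner on $J=\lfloor n/k\rfloor$ batches and rounds all predictions to $\mathcal A_0$. For each feature $v$, it reports the empirical distribution $\pi_i(v)$ of its $J$ predictions. Let $\pi(v)$ be the common mean of the honest reports, and put
\[
\delta(v)=\max_{i\in\mathcal M}\mathrm{TV}(\pi_i(v),\pi(v)).
\]

At each $v$, the server selects the report around which the smallest total variation ball contains $m-b$ reports. An honest report achieves radius at most $2\delta(v)$. The selected ball contains an honest report, because $m-b>b$. The selected report is therefore within $3\delta(v)$ of $\pi(v)$. The server draws $\hat\theta(v)$ from it.

Without shifts, the expected risk is linear in the distributions of the individual predictions. By (\ref{eq:max}) and (\ref{eq:local}), the excess risk is at most
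\[
\bar\varepsilon(k)+\xi+\tfrac32|\mathcal A_0|\sqrt{\ln(2m|\mathcal A_0|)/(2J)} .
\]
This can be made arbitrarily small by choosing $\xi$, then $k$, and then $n$.

\end{document}
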